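# The limit experiments of location families

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local experiments that arise from independent observations of a fixed density on the line with unknown location. Limits are assumed continuous and nontrivial. With no shape condition, they are exactly the translation-invariant stable experiments, of index $\alpha\in(0,2]$. Suppose the density is piecewise monotone or, more generally, crosses each band $[y,(1+\epsilon)y]$ a number of times bounded in $y$. Then the limit is a product of one fractional Brownian experiment and of Poisson experiments with power intensities, all of the same index. There are finitely many Poisson factors unless $\alpha=1$. For $1<\alpha<2$, every stable experiment reappears once the crossing numbers may diverge, however slowly. For unimodal densities we give necessary and sufficient conditions for convergence and identify the limit.

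## Contents

1. Introduction
2. Local experiments of a fixed density
3. Every stable experiment is a location limit
4. The types of limit under bounded oscillation
5. Domains of attraction of unimodal densities

## 1 Introduction

In small-noise calibration, Schubr [1] obtains a Poisson limit at a frontier, a fractional Brownian limit at a cusp, their product at a crossover, and a Brownian limit at a logarithmic pole. The last also occurs in an ordinary location family. As in the catalogue of Ibragimov and Khas'minskii [2], each singularity is postulated and its limit is then computed. This leaves open the two questions that the classical theory answers for sums and maxima. Is the catalogue complete, and which densities lead to each entry?

We study these questions for a fixed known density with unknown location and for continuous nontrivial limits. Section 2 sets up the problem. Section 3 shows that without a shape condition every translation-invariant stable experiment occurs. Section 4 shows that for piecewise monotone densities, and a larger class, frontiers, cusps, poles and jumps supply all possible limits. Section 5 finds the domains of attraction among unimodal densities. Their limits are as follows, with a rate that varies regularly in $n$ with index $-1/\alpha$.

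| Index | Limit of a unimodal location family |
|---|---|
| $0<\alpha<1$ | one Poisson pole, at the mode |
| $\alpha=1$ | a Brownian factor and Poisson jumps |
| $1<\alpha<2$ | a fractional Brownian factor and at most two Poisson frontiers |
| $\alpha=2$ | the Gaussian shift |

In the middle rows either kind of factor may be absent. We do not treat nuisance parameters or laws that change with the sample size.

## 2 Local experiments of a fixed density

Convergence of the local experiments reduces to two deterministic conditions. The Hellinger distance must vary regularly, and a functional recording the non-Gaussian part must converge.

### 2.1 Model and results

The data are $n$ independent observations with density $f(x-\theta)$ and joint law $P_\theta^n$. We say that $f$ is *attracted* to an experiment $(Q_t)_{t\in\mathbb R}$ if, for some $\delta_n>0$, the experiments $(P^n_{t\delta_n})$ converge to it in Le Cam distance on each finite parameter set.

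For $t\in\mathbb R^m$ and a probability vector $z$, the *exponent* of an experiment is
$$\Lambda(z,t)=-\log\int\prod_i(dQ_{t_i})^{z_i},$$
with factors of weight zero omitted. Convergence of experiments is equivalent to pointwise convergence of the Hellinger transforms $e^{-\Lambda}$, and a pointwise limit of transforms is a transform [3]. Exponents add under independent products.

An experiment is *proper* if the affinity of $Q_0$ and $Q_t$ tends to one as $t\to0$ and is not identically one. A proper experiment is *stable* of index $\alpha\in(0,2]$ if $\Lambda$ is finite, is unchanged by a common translation of the $t_i$, and satisfies $\Lambda(z,st)=s^\alpha\Lambda(z,t)$ for $s>0$. It is *normalized* if its affinity is $e^{-|t|^\alpha/2}$. A rescaling of $t$ achieves this.

For $r\in[0,\infty)^m$ put $D(r)=\max r_i-\min r_i$ and
$$\Phi_z(r)=\sum_i z_ir_i^2-\prod_i r_i^{2z_i},\qquad V_z(r)=2\sum_{i<l}z_iz_l(r_i-r_l)^2 .$$
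Taylor expansion when $D\le\frac12\max r_i$, and homogeneity otherwise, give
$$0\le\Phi_z\le CD^2,\qquad |\Phi_z-V_z|\le CD^3/\max r_i. \tag{1}$$
For fixed $z$ and every $\eta>0$ we also have
$$|\Phi_z(r)-\Phi_z(r')|\le\eta D(r)^2+C_\eta|r-r'|^2. \tag{2}$$
Indeed, (1) gives this when $|r-r'|\ge\kappa D(r)$, for any fixed $\kappa>0$. Otherwise scale to $D(r)=1$ and take $\kappa$ small. By (1), $\Phi_z$ is uniformly continuous on $\{D\le2\}$.

A *profile* is a measurable $q\ge0$ for which $h_q(t)=\int(q(x-t)-q(x))^2dx$ is always finite. Write
$$q[x]=(q(x-t_i))_{i\le m},\qquad \Lambda_q(z,t)=\int\Phi_z(q[x])\,dx.$$
This is the exponent of the Poisson process with intensity $q(x-t)^2$. Two families will recur.

- $\mathcal G_\alpha(\sigma^2)$ has exponent $2\sigma^2\sum_{i<l}z_iz_l|t_i-t_l|^\alpha$. Its log likelihood is $2\sigma B(t)-2\sigma^2|t|^\alpha$, where $B$ is standard fractional Brownian motion of Hurst index $\alpha/2$.
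- For $\alpha<2$, $\Pi_\alpha(a,b)$ is the Poisson experiment of the profile $q_{a,b}$, where $q_{a,b}(x)^2$ equals $ax^{\alpha-1}$ for $x>0$ and $b|x|^{\alpha-1}$ for $x<0$. Here $h_{q_{a,b}}(t)=\kappa_\alpha(a,b)|t|^\alpha$ for a finite constant $\kappa_\alpha(a,b)$.

Finally set
$$g=\sqrt f,\qquad h=h_g,\qquad L(\delta)=h(\delta)/\delta,\qquad g_\delta(u)=g(\delta u)/\sqrt{L(\delta)} .$$
Then $h_{g_\delta}(t)=h(\delta t)/h(\delta)$. Regular variation of functions always refers to $\delta\downarrow0$. We use the uniform convergence theorem and Potter's bounds from [4].

**Lemma 2.1.** *A density is attracted to a proper experiment if and only if $h$ varies regularly with an index $\alpha\in(0,2]$ and $\Lambda_{g_\delta}$ converges pointwise as $\delta\downarrow0$. The limit is the exponent of a normalized stable experiment, reached when $nh(\delta_n)\to1$. All other proper limits are its rescalings. For $\alpha=2$ the second condition is automatic, and $\mathcal G_2(1)$ is the only normalized stable experiment.*

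A *probe* consists of a vector $t$ and a continuous function $F$ on $[0,\infty)^m$ that is homogeneous of degree two and vanishes on $\{D\le\epsilon\max r_i\}$ for some $\epsilon>0$. Thus $|F|\le CD^2$. Put $\langle F,q\rangle=\int F(q[x])\,dx$.

**Lemma 2.2.** *Suppose $h_{q_n}$ has a finite pointwise limit. Then $\Lambda_{q_n}$ converges pointwise if and only if $\langle F,q_n\rangle$ converges for every probe.*

**Corollary 2.3.** *Let $f$ be attracted to a proper experiment with likelihood process $Z$, and let $\theta$ range over a bounded open interval. The posterior mean for the uniform prior satisfies*
$$(\widehat\theta_n-\theta)/\delta_n\Longrightarrow\zeta=\int uZ(u)\,du\Big/\int Z(u)\,du,$$
*with convergence of moments. The local asymptotic minimax constant for squared error is $\mathbb E\zeta^2$.*

These statements are versions of classical results. The necessity of stability is due to Strasser [5], and the argument at index two is Le Cam's. The Lévy–Khintchine theory behind Lemma 2.2 is developed in [3, 6]. We prove the forms that we need. The corollary shows that classifying the experiments also classifies the limit laws of optimal estimators.

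### 2.2 Passing to a continuous scale

Suppose $f$ is attracted to a proper experiment. The affinity of $P_0^n$ and $P_{t\delta_n}^n$ is $(1-h(t\delta_n)/2)^n$. Hence $d_n(t)=\sqrt{nh(t\delta_n)}$ converges to a function $d\not\equiv0$ with $d(0+)=0$. The $d_n$ are even and subadditive, so $d$ is finite. Also $\delta_n\to0$, since $h$ is bounded below outside each neighborhood of zero.

For $0\le t\le\eta$, average the inequality $d_n(t)\le d_n(u)+d_n(u+t)$ over $u\in[0,\eta]$ to obtain
$$d_n(t)\wedge1\le\frac2\eta\int_0^{2\eta}(d_n\wedge1).$$
Bounded convergence gives asymptotic equicontinuity, so $d_n\to d$ locally uniformly.

If $\delta_{n+1}/\delta_n$ or its reciprocal had a limit point $c<1$, then $d(t)=d(ct)$ for all $t$, and iteration would give $d\equiv0$. Thus $\delta_{n+1}/\delta_n\to1$. Every small $\delta$ therefore equals $c\delta_n$, where $n\to\infty$ and $c\to1$ as $\delta\to0$.

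Rescale so that $d(1)>0$. Then $h(\delta t)/h(\delta)\to d(t)^2/d(1)^2$. This limit is continuous and multiplicative on $(0,\infty)$, vanishes at zero, and has a subadditive square root. It is therefore $|t|^\alpha$ with $0<\alpha\le2$.

The Hellinger transform of $(P^n_{t\delta})$ is $(1-h(\delta)\Lambda_{g_\delta})^n$. Replacing $\delta_n$ by $c\delta_n$ changes each law by $o(1)$ in total variation, and so changes the transform by $o(1)$. Hence $\Lambda_{g_\delta}$ converges. The same formula proves the converse. Stability follows from
$$\Lambda_{g_\delta}(z,st)=\frac{h(s\delta)}{h(\delta)}\Lambda_{g_{s\delta}}(z,t). \tag{3}$$

For index two, let $R_\delta(t)$ be nonnegative functions on a measure space with $\|R_\delta(s)-R_\delta(t)\|_2^2\to(s-t)^2$. Put $\Delta=R_\delta(s)-R_\delta(t)$ and $K=2/\epsilon$. The function
$$R_\delta(s+K(t-s))-R_\delta(s)+K\Delta$$
tends to zero in $L^2$, because its squared norm is a linear combination of squared distances that vanishes for points of a line. On $\{\Delta\ge\epsilon R_\delta(s)\}$ it is at least $\Delta/\epsilon$. So the integral of $\Delta^2$ over that set tends to zero. By (1), the integrals of $\Phi_z$ and $V_z$ along $(R_\delta(t_i))_i$ have the same limit.

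Apply this to $R_\delta(t)=g_\delta(\cdot-t)$. Apply it also to $R_\delta(t)=\sqrt{p_{\delta t}}/\delta$, where $p_t$ are the densities of a normalized stable experiment of index two. In the second case the integral of $\Phi_z$ is $(1-e^{-\delta^2\Lambda})/\delta^2\to\Lambda$. This proves Lemma 2.1.

### 2.3 The non-Gaussian part

Fix $t$. Let $S$ be the nonnegative part of the unit sphere with its diagonal point removed. Push $D(q_n[x])^2dx$ forward to a measure $m_n$ on $S$ by radial projection. These measures have bounded mass, and
$$\Lambda_{q_n}=2\sum_{i<l}z_iz_lh_{q_n}(t_i-t_l)+\int\frac{\Phi_z-V_z}{D^2}\,dm_n. \tag{4}$$
The last integrand belongs to $C_0(S)$ by (1). Convergence of all probes is vague convergence of $m_n$, so it implies convergence of (4).

For the converse it suffices to show that a finite signed measure $m$ annihilating all these integrands is zero. Put $\lambda=m/D^2$. Then $z\mapsto\int\Phi_z\,d\lambda$ is a polynomial of degree at most two on the closed simplex.

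Let $S_A$ consist of the points with support $A$, and let $e_A$ be the unit vector with equal coordinates on $A$ and zeros elsewhere. We show by downward induction on $A$ that $\lambda|_{S_A}$ is carried by $e_A$. Take $z$ with support $A$. Faces $S_B$ with $B\not\supset A$ contribute linear functions of $z$. Strictly larger faces contribute nothing, since $\Phi_z(e_B)=0$.

So $\int_{S_A}\Phi_z\,d\lambda$ has degree at most two. Its third difference along a small vector $v$, supported in $A$ and of sum zero, gives
$$\int_{S_A}\Big(\prod_{i\in A}r_i^{2v_i}-1\Big)^3\prod_{i\in A}r_i^{2z_i}\,d\lambda=0$$
for $z$ in an open part of the face. This is an absolutely convergent Laplace transform in the coordinates $\log(r_i/r_{i_0})$ of $S_A$. By its uniqueness, $\lambda|_{S_A}$ is carried by $\{\prod r_i^{2v_i}=1\}$. Letting $v$ run through a basis completes the induction.

We are left with $\lambda=\sum_Ac_A\delta_{e_A}$ over proper subsets $A$. The step function $\sum_{A\supset\operatorname{supp}z}c_A/|A|$ is then a polynomial that vanishes inside the simplex. It vanishes everywhere, and so all $c_A$ are zero. This proves Lemma 2.2.

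### 2.4 Estimation

Theorems I.10.2 and I.9.1 of [2] give the conclusions of Corollary 2.3 under three conditions, uniform in $\theta$. The local likelihood ratios $Z_n$ must converge in finite-dimensional distribution, and for some $\beta>0$,
$$\mathbb E|Z_n^{1/2}(u)-Z_n^{1/2}(v)|^2\le C|u-v|^\beta,\qquad \mathbb EZ_n^{1/2}(u)\le e^{-c|u|^\beta}\quad(|u|\ge1),$$
on the local parameter set. The first condition follows from attraction. The two expectations are at most $2\wedge nh(\delta_n(u-v))$ and $e^{-nh(\delta_nu)/2}$, so Potter's bounds give the others with $\beta=\alpha/2$. Nothing depends on $\theta$.

## 3 Every stable experiment is a location limit

Lemma 2.1 gives a necessary condition on the limit. We show that it is sufficient by encoding finite approximations of a given experiment in bumps of decreasing width.

### 3.1 Statement

For $y<y'$, let $N_f(y,y')$ be the supremum of the number of disjoint intervals on each of which $f$ takes a value at most $y$ and a value at least $y'$. We say that such an interval *crosses* $(y,y')$.

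**Theorem 3.1.** *A proper experiment attracts some density on the line if and only if it is stable. The density can be taken continuous.*

*Suppose in addition that $1<\alpha<2$, and let $\omega\ge0$ be any function with $\omega(y)\to\infty$ as $y\downarrow0$. Then the density can be chosen with $N_f(y,y')\le2+\omega(y)$ for all $0<y<y'$.*

Stable and translation-invariant limits are studied by Strasser [5] and Janssen [7]. A stable experiment is the limit of its own rescaled powers, but those live on an abstract sample space. The content of the theorem is that one real location family suffices. We have not found this converse in the literature.

### 3.2 Finite approximations

The normal density handles $\alpha=2$. Let the target be normalized, with exponent $\Lambda$ and index $\alpha<2$. It is Hellinger continuous, so it has densities $p_t$ with respect to a probability $\mu$. Choose a Lipschitz $\psi\ge0$ supported in $[0,1]$ with $\int\psi^2=1$, and put
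$$G(x)=\psi(x)\sqrt{p_{-x}}\in L^2(\mu).$$
This curve is Hölder of order $\alpha/2$. Define $\Lambda_G$ as for a profile, with an extra integration over $\mu$. Replacing $\psi(x-\delta t_i)$ by $\psi(x)$ has squared $L^2$ error $O(\delta^2)$. Hence (2) and stability give
$$\Lambda_G(z,\delta t)=1-e^{-\delta^\alpha\Lambda(z,t)}+o(\delta^\alpha). \tag{5}$$

Interpolate $G$ linearly on the grid $e^{-k}\mathbb Z$. Then take conditional expectations on a finite partition, fine enough for the finitely many nonzero node values. The resulting curve $G_k$ is nonnegative, is supported in $[0,2]$, and satisfies
$$\sup_x\|G_k(x)-G(x)\|\le Ce^{-k\alpha/2},\qquad \operatorname{Lip}G_k\le Ce^{k(1-\alpha/2)}.$$
On each cell $A$ it is a real piecewise linear function of $x$. Multiply this function by $\sqrt{\mu(A)}$, and place the results side by side on the positive axis with unit gaps. This gives a continuous, compactly supported, piecewise linear profile $q_k$. We have $\Lambda_{q_k}=\Lambda_{G_k}$ when the $t_i$ have diameter at most one, and
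$$h_{q_k}(s)\le C\min\{1,\ |s|^\alpha,\ e^{k(2-\alpha)}s^2\}.$$

Let $[0,\ell_k]$ contain the support of $q_k$. Put $\eta_k=0$ if $\alpha\le1$. Otherwise take decreasing $\eta_k>0$ with $\eta_k^2(\ell_k+2)\le e^{-k\alpha}$. Fix $z,t$ and set
$$K_k(v)=e^{\alpha v}\Lambda_{q_k+\eta_k}(z,e^{-v}t).$$
Adding a constant does not change $h_{q_k}$, so (1) gives
$$0\le K_k(v)\le C\min\{e^{\alpha v},\ 1,\ e^{-(2-\alpha)(v-k)}\}. \tag{6}$$
The passages from $G$ to $G_k$ and from $q_k$ to $q_k+\eta_k$ have squared error $O(e^{-k\alpha})$ on the region where the integrands are nonzero. Thus (2) and (5) give
$$\lim_{A\to\infty}\ \sup_k\ \sup_{A\le v\le k-A}|K_k(v)-\Lambda(z,t)|=0. \tag{7}$$

### 3.3 Superposing the scales

Choose integers with $J_k\ge k^2$, $J_{k+1}\ge2J_k$ and $e^{-J_k}\ell_k\le1$. Put $k_j=k$ for $J_k\le j<J_{k+1}$. For $j\ge J_1$ define
$$c_j^2=e^{-j(\alpha-1)}/k_j,\qquad w_j(x)=c_jq_{k_j}(e^j(x-4j)),\qquad b_j=c_j\eta_{k_j}.$$
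Let $b$ equal $b_j$ on $[4j-1,4j+2]$ and be linear between these plateaus. To the left of the first plateau let it descend linearly to zero. Then $g=b+\sum_jw_j$ is continuous and square integrable, and $b'\in L^2$.

For small $\delta$, the points $x-\delta t_i$ either lie in one plateau or miss all the bumps. With $\delta=e^{-u}$ this gives
$$\delta^{-\alpha}\Lambda_g(z,\delta t)=\sum_j\frac{K_{k_j}(u-j)}{k_j}+O(\delta^{2-\alpha}).$$
Put $k=k_{\lfloor u\rfloor}$. Since $k_j\le\sqrt j$, (6) shows that the terms with $j\notin[u/2,2u]$ have sum $o(1)$. For the other terms, $|k_j-k|\le2$. Those with $A\le u-j\le k-A-2$ number $k-O(A)$ and are controlled by (7). The rest have sum $O(A/k)$, by (6).

Letting $u$ and then $A$ tend to infinity shows that the sum converges to $\Lambda(z,t)$. In particular $h_g(\delta)\sim\delta^\alpha$. Lemma 2.1 now shows that $g^2/\int g^2$ is attracted to the target.

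### 3.4 Counting crossings

Let $\alpha>1$. Take $J_1$ so large that $\int g^2<1$, and lengthen the first plateau to the left until the integral is one. Then $f=g^2$, and $b$ is unimodal.

Every interval crossing $(y,y')$ contains a boundary point of $\{f>y\}$. The function $b$ accounts for at most two such points. The bump $w_j$ accounts for some only if $b_j\le\sqrt y<b_j+\max w_j$.

Among indices with $k_j=k$, the numbers $c_j$ decrease geometrically. These bumps therefore account for at most $B_k$ boundary points, where $B_k$ depends on $q_k,\eta_k,\alpha$ but not on the $J$'s. They account for none when $y\ge y_k:=c_{J_k}^2(\eta_k+\max q_k)^2$. Choose $J_k$ so large that $\omega\ge B_1+\dots+B_k$ on $(0,y_k)$. This proves Theorem 3.1.

## 4 The types of limit under bounded oscillation

If the crossing numbers are bounded, the non-Gaussian information lies in countably many windows. Dilations permute the shapes seen in these windows. A connected group of dilations cannot move a countable set of shapes, and this forces power laws.

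### 4.1 Statement

Say that $f$ has *bounded oscillation* if
$$\sup_{y>0}N_f(y,(1+\epsilon)y)<\infty\qquad\text{for every }\epsilon>0 .$$
This holds if $f$ is piecewise monotone with finitely many pieces. It also holds if, for every $\epsilon>0$, $f$ is within a factor $1+\epsilon$ of such a function. No differentiability or expansion at a singular point is assumed.

**Theorem 4.1.** *Let $f$ have bounded oscillation and be attracted to a proper experiment of index $\alpha<2$. Its normalized limit is*
$$\mathcal G_\alpha(\sigma^2)\otimes\bigotimes_j\Pi_\alpha(a_j,b_j),\qquad \sigma^2+\sum_j\kappa_\alpha(a_j,b_j)=1. \tag{8}$$
*The product is at most countable, and is finite if $\alpha\ne1$. If $f$ is piecewise monotone and $\alpha<1$, then $\sigma=0$.*

*Conversely, every product (8) with finitely many factors attracts a density of bounded oscillation.*

The individual factors are known. Prakasa Rao [8] treats cusps, and Smith [9] treats vanishing densities at an endpoint. Jumps and power singularities appear in [2, Chapters V–VI], Pflug [10] and Dachian [11]. Janssen and Reiss [12] and Janssen and Mason [13] obtain Poisson limits for Weibull-type and regularly varying singularities. These works assume the form of the singularity. The new assertion is that no other limit exists.

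The proof borrows the profile decomposition of concentration compactness [14]. The path measure in Section 4.3 is modeled on the tail process of Basrak and Segers [15].

The crossover in [1] has a frontier and a cusp of different indices. This is possible there because the law changes with the sample size. For a fixed density the indices must agree.

### 4.2 Decomposition into profiles

Here assume only that $f$ has bounded oscillation and $h$ varies regularly with index $\alpha>0$. Let $\delta_n\to0$ and $q_n=g_{\delta_n}$. Then $h_{q_n}(t)\to|t|^\alpha$ locally uniformly, and the $q_n$ have the same uniform crossing bounds as $g$.

A *window* is a sequence $q_n(x_n+\cdot)$. If $m_n$ is its mean on $[0,1]$, Jensen's inequality gives
$$\int_{-R}^R(q_n(x_n+u)-m_n)^2du\le\int_{|s|\le R+1}h_{q_n}(s)\,ds .$$
By the Kolmogorov–Riesz theorem, the window minus $m_n$ has a subsequence converging in $L^2_{\rm loc}$ and almost everywhere. So, along a subsequence, every window either converges in these two senses to a profile or tends to infinity almost everywhere.

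**Proposition 4.2.** *Along a subsequence there are at most countably many centers $x_{n,j}$, with $|x_{n,i}-x_{n,j}|\to\infty$ for $i\ne j$, and nonconstant profiles $q^j$ with the following properties.*

(a) *$q_n(x_{n,j}+\cdot)\to q^j$ in $L^2_{\rm loc}$ and almost everywhere, and $\sum_jh_{q^j}(t)\le|t|^\alpha$.*

(b) *$\langle F,q_n\rangle\to\sum_j\langle F,q^j\rangle$ for every probe.*

(c) *If a window has a finite nonconstant limit along a further subsequence, then along a still further one its center stays at bounded distance from some $x_{n,j}$. Its limit is thus a translate of $q^j$.*

For rational $0<y<y'$ and integer $K$, select a maximal disjoint family of intervals of length $K$ on which $q_n$ crosses $(y,y')$. Its size is bounded in $n$. Every other such interval meets a selected one.

Pass to a diagonal subsequence along which these sizes are eventually constant and any two sequences of midpoints have bounded or divergent distance. Keep one sequence from each class at bounded distance. Arrange that every resulting window converges or tends to infinity. Retain those with a finite nonconstant limit.

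Fatou's lemma on disjoint windows gives (a). A window with a nonconstant limit crosses some rational pair within a bounded interval, which gives (c).

For (b), take an integer $K$ larger than the diameter of the $t_i$. Take a rational $\rho>1$ with $\rho^2(1-\epsilon)\le1$, where $\epsilon<1$ belongs to the probe. Let $X_{n,i}$ be the set of $x$ with
$$F(q_n[x])\ne0,\qquad \rho^i\le\max q_n[x]<\rho^{i+1}.$$
For such $x$ we have $\min q_n[x]\le\rho^{i-1}$. Thus $X_{n,i}$ lies within bounded distance of the intervals selected for $(\rho^{i-1},\rho^i,K)$. Its Lebesgue measure is bounded uniformly in $n$ and $i$. The levels $i<-I$ therefore contribute $O(\rho^{-2I})$ to $\langle|F|,q_n\rangle$.

On the levels $i>I$ we have $D\ge\epsilon\rho^I$. Let $u_n=q_n(\cdot-t_k)-q_n(\cdot-t_l)$, and let $\bar u_n$ be its moving average over length $\kappa$. Then
$$\|\bar u_n\|_\infty\le C\kappa^{-1/2},\qquad \|u_n-\bar u_n\|_2^2\le4\sup_{|s|\le\kappa}h_{q_n}(s).$$
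Where $|u_n|>2C\kappa^{-1/2}$, we have $|u_n|\le2|u_n-\bar u_n|$. Hence $\limsup_n\int u_n^2\mathbf 1\{|u_n|>M\}\to0$ as $M\to\infty$. The high levels are negligible as $I\to\infty$.

The levels $|i|\le I$ lie in bounded parts of finitely many windows. On a bounded part, $|F|\le CD^2$ and $D^2$ converges in $L^1$, so we may pass to the limit in the integral. A window tending to infinity contributes zero, because its increments stay finite and $F$ eventually vanishes almost everywhere. Since $\sum_j\langle|F|,q^j\rangle<\infty$ by (a), this proves (b).

We call such a subsequence *decomposed*. By (1), $\Phi_z-V_z$ can be approximated by probes with error at most $\eta D^2$. Hence, along it,
$$\Lambda_{q_n}\to\sum_j\Lambda_{q^j}+2\sum_{i<l}z_iz_lh_0(t_i-t_l),\qquad h_0(t)=|t|^\alpha-\sum_jh_{q^j}(t). \tag{9}$$

On its set of convergence, each $q^j$ crosses every pair of levels finitely often. It therefore has one-sided limits in $[0,\infty]$ along that set. We use its right-continuous version.

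### 4.3 The probes determine the profiles

Call two profiles *similar* if one is a positive multiple of a translate of the other. Given a representative $q$ of a class, the *weight* of $cq(\cdot+x)$ is $c^2$.

**Lemma 4.3.** *Consider two countable families of nonconstant right-continuous profiles, each with $\sum_jh_{q^j}$ finite. If the sums $\sum_j\langle F,q^j\rangle$ agree for all probes, then the families have the same total weight in each similarity class.*

Let $\nu_q$ be the image of $q(x)^2dx$, on $\{0<q<\infty\}$, under
$$x\mapsto w=\big(q(x-t)/q(x)\big)_{t\in\mathbb Q}\in[0,\infty]^{\mathbb Q},$$
with the constant path $1$ removed. It is nonzero because $q$ is nonconstant. It gives mass at most $k^2h_q(t)$ to the set $B_{t,k}=\{|w_t-1|>1/k\}$.

If $T\subset\mathbb Q$ is finite and $\varphi\in C_c([0,\infty)^T\setminus\{1\})$, then $r_0^2\varphi(r_T/r_0)$, with $t_0=0$, is a probe. The two measures $\sum_j\nu_{q^j}$ thus agree on the cylinder subsets of each $B_{t,k}$. They are finite there, and these sets cover all nonconstant paths. So the two measures are equal.

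By right continuity, two profiles that share a path are similar. By Lusin's theorem, $\nu_q$ is carried by a $\sigma$-compact set of its own paths. Dissimilar profiles therefore have mutually singular measures, while $\nu_{cq(\cdot+x)}=c^2\nu_q$. This proves the lemma.

### 4.4 Scaling forces power laws

Now let $f$ be attracted to a proper experiment, and fix a decomposed sequence. By Lemmas 2.1 and 2.2, every $\langle F,g_\delta\rangle$ converges as $\delta\downarrow0$. The identity (3) also holds for probes. It shows that, for every $s>0$, the families
$$(q^j)_j\qquad\text{and}\qquad\big(s^{(1-\alpha)/2}q^j(s\,\cdot)\big)_j$$
have equal probe sums.

Fix $q=q^i$. By Lemma 4.3, all the dilates $q(s\,\cdot)$ fall in countably many similarity classes. Hence $q(s\,\cdot)$ is similar to $q$ for uncountably many $s$.

Consider the group of increasing affine maps $\phi$ with $q\circ\phi=\chi(\phi)q$ for some $\chi(\phi)>0$. It contains no nontrivial translation. To see this, suppose $q(x+c)=\chi q(x)$ with $c\neq0$.

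- If $\chi\ne1$, finiteness of $h_q(c)$ gives $q\in L^2$, and comparing norms gives $q=0$.
- If $\chi=1$, then $q$ is periodic, and finiteness of $h_q$ makes it constant.

Commutators of affine maps are translations, so the group is abelian. Its elements therefore share a fixed point, which we move to zero. We obtain $q(sx)=\chi(s)q(x)$ for $s$ in an uncountable, hence dense, subgroup of $(0,\infty)$.

The continuous primitive $M(x)=\int_0^xq$ satisfies $M(sx)=s\chi(s)M(x)$ on that subgroup. On each half-line it is therefore zero or a multiple of a power, with the same power on both. So $q$ is homogeneous of some degree $\gamma$, and $h_q(t)=c|t|^{2\gamma+1}$ with $c>0$. The bound in Proposition 4.2(a) holds for all $t$, which forces $2\gamma+1=\alpha$.

Every profile is thus a translate of some $q_{a,b}$, and (9) becomes (8). If $\alpha\ne1$, each profile takes values below $1$ and above $2$ on sets of positive measure. Distinct profiles give disjoint crossings of $(1,2)$ by $q_n$, so their number is finite.

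### 4.5 Monotone pieces below index one

Let $f$ be piecewise monotone with break points $s_1,\dots,s_k$, and let $\alpha<1$. If $[x,x+K]$ lies in a monotone piece of $q_n$, with $K$ an integer, then
$$\sum_{i=0}^{K-1}(q_n(x+i+1)-q_n(x+i))^2\le(q_n(x+K)-q_n(x))^2 .$$
Integrate in $x$. The points farther than $K+1$ from every $s_i/\delta_n$ contribute at most $h_{q_n}(K)/K\to K^{\alpha-1}$ to $h_{q_n}(1)=1$.

At a break point $s$, put $M(\delta)=\delta^{-1}\int_s^{s+\delta}g$. Cauchy–Schwarz gives $|M(\delta)-M(2\delta)|\le\frac12\sqrt{L(\delta)}$. Since $L$ has negative index, summing over dyadic scales gives $M(\delta)=O(\sqrt{L(\delta)})$.

The window at $s/\delta_n$ therefore has bounded mean. Along a subsequence it converges in $L^2_{\rm loc}$ to a constant or to a translate of some $q^j$. Distinct break points give distinct $j$. Thus $1\le\sum_jh_{q^j}(1)+K^{\alpha-1}$, and letting $K\to\infty$ gives $\sigma=0$.

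### 4.6 Realizing the list

Build $g$ from finitely many blocks with separated compact supports. Their exponents add for small shifts.

For $\Pi_\alpha(a,b)$ use $q_{a,b}$ times a piecewise linear cutoff equal to one near zero. The cutoff changes $\delta^{-\alpha}\Lambda(z,\delta t)$ by $O(\delta^{2-\alpha})$.

For the Gaussian factor use the Paley–Zygmund theorem [16]. It states that $\sum\pm a_k\cos kx$ is continuous for almost all signs if $\sum a_k^2\log^2k<\infty$. Let $w$ be such a function with $a_k=k^{-(1+\alpha)/2}$. Then
$$\int_0^{2\pi}(w(x+s)-w(x))^2dx=4\pi\sum_kk^{-1-\alpha}\sin^2(ks/2)\sim c|s|^\alpha .$$
Take the block $\psi\cdot(M+w)$, with $M>\max|w|$ and $\psi(x)=\cos(x/4)\mathbf 1\{|x|\le2\pi\}$. The squares of the $2\pi$-translates of $\psi$ sum to one. By (2), the exponent of the block at $\delta t$ is
$$\int_0^{2\pi}\Phi_z\big((M+w(x-\delta t_i))_i\big)\,dx+o(\delta^\alpha).$$
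Uniform continuity and (1) allow $V_z$ to replace $\Phi_z$. A multiple of the block thus gives $\mathcal G_\alpha(\sigma^2)$. Approximating $w$ by step functions shows that the block has bounded oscillation. Normalizing $g^2$ only changes the constant in the rate. This completes Theorem 4.1.

The list (8) is strictly smaller than the stable class. The exponent $\int_0^1\Lambda_{q_{p,1-p}}\,dp$ is stable, and its nonzero path measure gives no mass to any single similarity class. By the uniqueness proved in Sections 2.3 and 4.3, it is not of the form (8). Theorem 3.1 therefore shows that, for $1<\alpha<2$, bounded oscillation cannot be replaced by any bound that diverges at low levels.

## 5 Domains of attraction of unimodal densities

The profiles of Section 4 are found in windows whose positions may depend on the scale. For a unimodal density we show that they sit at fixed points. This turns convergence into explicit conditions at the mode, the jumps and the endpoints.

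### 5.1 Model and statement

Let $f$ be nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$, with $f(0)=\max f(0\pm)\in(0,\infty]$. Let $x_-<x_+$ be the endpoints of its support, possibly infinite.

Suppose $L(\delta)\to0$. The left tail has *strength* $a\in(0,\infty)$ if $x_->-\infty$ and $f(x_-+\delta)/L(\delta)\to a$. It has *strength zero* if, for all $0<y<y'$,
$$\delta^{-1}\operatorname{Leb}\{x<0:\ yL(\delta)<f(x)<y'L(\delta)\}\to\infty .$$
The strength of the right tail is defined by reflection. A tail need not have a strength.

**Theorem 5.1.** *A unimodal density is attracted to a proper experiment if and only if at least one of the following holds.*

**(P)** *The density is unbounded, $S(x)=f(x)+f(-x)$ varies regularly with index $\alpha-1$ for some $0<\alpha\le1$, and $f(x)/S(x)\to p$ as $x\downarrow0$, where $p\ne1/2$ if $\alpha=1$. With $n\delta_nS(\delta_n)\to1$, the limit is $\Pi_\alpha(p,1-p)$.*

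**(J)** *$L(\delta)\to L_0\in(0,\infty)$. The normalized limit is*
$$\mathcal G_1(\sigma^2)\otimes\bigotimes_x\Pi_1\big(f(x+)/L_0,\ f(x-)/L_0\big),$$
*where $x$ runs over the jumps with finite one-sided limits.*

**(F)** *$h$ varies regularly with index $\alpha\in[1,2)$, $L(\delta)\to0$, and the left and right tails have strengths $a$ and $b$. The normalized limit is $\mathcal G_\alpha(\sigma^2)\otimes\Pi_\alpha(a,0)\otimes\Pi_\alpha(0,b)$.*

**(G)** *Either $h$ varies regularly with index $\alpha=2$, or it does so with index $\alpha=1$ and, for every $\epsilon>0$,*
$$\int(g(x+\delta)-g(x))^2\,\mathbf 1\{|g(x+\delta)-g(x)|>\epsilon g(x)\}\,dx=o(h(\delta)).$$
*The normalized limit is $\mathcal G_\alpha(1)$.*

*In (J) and (F), $\sigma^2$ is determined by the normalization in (8).*

Condition (P) has the same form as the tail and balance conditions for attraction to a stable law. For example, a unimodal density proportional to
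$$|x|^{-1/2}\big(2+\operatorname{sgn}(x)\sin\log\log(1/|x|)\big)$$
near zero has no proper limit under any normalization. The Brownian limit at the logarithmic pole of [1] is an instance of (G).

The sufficiency statements overlap with [2, 10, 12, 13], and (G) is Lindeberg's condition. The main new part is necessity. Janssen and Marohn [17] characterize Gaussian limits by the information in the extremes, under monotone likelihood ratios. Compton and Valiant [18] and Wang and Gao [19] study finite-sample rates in terms of the Hellinger modulus, a different question from the form of the limit.

### 5.2 Sufficiency

**Pole.** Put $R_\delta(u)=g(\delta u)/\sqrt{S(\delta)}$. It converges to $q_{p,1-p}$ pointwise off zero and, by Potter's bounds, in $L^2_{\rm loc}$. For $K\ge\max(1,\tau)$, monotonicity gives
$$\int_K^\infty(R_\delta(u)-R_\delta(u+\tau))^2du\le\tau R_\delta(K)\sup_{u\ge K}\big(R_\delta(u)-R_\delta(2u)\big).$$
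If $\alpha<1$ or $p=0$, the right side is at most $\tau R_\delta(K)^2$, whose limit vanishes as $K\to\infty$. Otherwise $g$ is slowly varying and unbounded on the right of zero. Then $\sup_{x\ge\delta}(g(x)-g(2x))=o(g(\delta))$, and the right side tends to zero.

The left half-line is treated alike. Hence $\Lambda_{R_\delta}\to\Lambda_{q_{p,1-p}}$. Since $\Lambda_g(z,\delta t)=\delta S(\delta)\Lambda_{R_\delta}(z,t)$, this is the claim.

For (J) and (F) it suffices, by (9), to identify the profiles along every decomposed sequence. We call $X_n=\delta_nx_n$ the *position* of a window.

**Jumps.** Suppose $L(\delta_n)\to L_0\in(0,\infty)$, and pass to a subsequence with $X_n\to X\in[-\infty,\infty]$. If $X$ is infinite or $|X_n-X|/\delta_n\to\infty$, the window tends to a constant, possibly infinite. Otherwise it tends to a step with values $g(X\pm)/\sqrt{L_0}$. By Proposition 4.2(a) and (c), the profiles are exactly the finite jumps.

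**Frontiers.** If $L\to0$, then $f(0\pm)>0$. Indeed, if $f(0-)=0$ then $h(\delta)\ge\int_0^\delta f$ and $\liminf L\ge f(0+)>0$, and symmetrically.

Windows whose positions stay in a compact part of $(x_-,x_+)$ tend to infinity. So each profile comes from one of the two tails and is monotone.

A nonconstant profile from the left tail makes one of the level sets in Section 5.1 have length $O(\delta_n)$. A tail of strength zero thus gives no profile.

If the strength is $a>0$, the window at $x_-$ tends to $q_{a,0}$, and $f(x_-+\cdot)$ varies regularly. Across a window at distance $d_n$ to the right of $x_-$, with $\delta_n\ll d_n\to0$, the ratios of values of $f$ tend to one. So the left tail gives no other profile. The right tail is symmetric.

**Gaussian case.** Index two is in Lemma 2.1. Given regular variation of $h$, the integral condition in (G) is equivalent to $\langle F,g_\delta\rangle\to0$ for all probes. Indeed, its integrand is bounded by a two-point probe, and each probe is bounded by a multiple of a sum of such integrands over pairs of coordinates. Now use (9).

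### 5.3 Necessity for $\alpha\ne1$

Let $f$ be attracted to a proper experiment. Index two gives (G), so assume $\alpha<2$. Shift the centers so that each profile is exactly some $q_{a,b}$. By Lemma 4.3, the classes and their total weights are the same along all decomposed sequences.

**Index below one.** Since $\sigma=0$, there is a profile. It is unbounded near its center, whereas a finite limit of monotone functions on an open interval is locally bounded. Its position is therefore within $o(\delta_n)$ of the mode.

So there is exactly one profile $q_{a,b}$, and $(a,b)$ does not depend on the sequence. By monotonicity, $g_\delta(u)\to q_{a,b}(u)$ for every $u\ne0$. This gives (P) with $p=a/(a+b)$.

The remaining cases use two observations.

**A tail without a profile.** If $L\to0$ and there is no increasing profile, the left tail has strength zero. Otherwise some level set has length $O(\delta_n)$ along a sequence. The window where $f$ passes that level is at most $\sqrt y$ far to the left and at least $\sqrt{y'}$ far to the right. It has a finite, nonconstant, nondecreasing subsequential limit. This contradicts Proposition 4.2(c).

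**Tracking a position.** Each $q_{a,b}$ is invariant under $q\mapsto c^{(1-\alpha)/2}q(c\,\cdot)$. Hence the scales $\delta_n$ and $c_n\delta_n$, with $c_n\to c\in[1/2,1]$, have the same profiles at the same positions.

Suppose a function $X(\delta)$ lies within $o(\delta_n)$ of the position of a distinguished profile along every decomposed sequence. Suppose also that the choice of this profile is the same at the two scales. The subsequence principle then gives
$$\sup_{1/2\le c\le1}|X(c\delta)-X(\delta)|=o(\delta).$$
Summing over dyadic scales gives a fixed point $X\in\mathbb R$ with
$$X(\delta)=X+o(\delta). \tag{10}$$

**Index between one and two.** Here $L\to0$, so all profiles are monotone. They are of the form $q_{a,0}$ on the left and $q_{0,b}$ on the right. A monotone tail crosses each pair of levels only once, so it gives at most one of them.

A tail with no profile has strength zero. If $q_{a,0}$ occurs, then $a$ does not depend on the sequence, and
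$$X(\delta)=\inf\{x:f(x)\ge aL(\delta)\}-\delta$$
tracks its position. By (10) and monotonicity, $f(X+\delta)/L(\delta)\to a$. So $f(X+)=0$ and $f$ is positive just to the right of $X$. Hence $X=x_-$, and the left tail has strength $a$. The same argument on the right gives (F).

### 5.4 Necessity for $\alpha=1$

If there is no profile, all probes tend to zero and (G) holds. Otherwise the profiles are steps $q_{a_j,b_j}$ with $a_j\ne b_j$. After a reflection, some step goes up, meaning $b_j<a_j$.

Choose $\rho<1$ larger than one ratio $b_j/a_j$ and different from all of them. Call a step *steep* if $b_j/a_j<\rho$. The steep steps have $\sum a_j<\infty$, since $\sum(\sqrt{a_j}-\sqrt{b_j})^2\le1$. By unimodality, an upward step lies entirely above every upward step to its left. There is thus a unique highest steep step $q_{a,b}$.

We claim that its position is tracked by
$$X(\delta)=\sup\big\{x:\ f(x)<\rho\min\{f(x+\delta),f(x+2\delta)\}\big\}.$$
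For almost every $u\in(-1,0)$, the point at offset $u\delta_n$ from that position eventually belongs to the set. This gives the lower bound.

For the upper bound, suppose a member $X_n$ of the set lies at least $\epsilon\delta_n$ to the right of that position. Membership forces $X_n<0$, so
$$y_n:=g(X_n)/\sqrt{L(\delta_n)}\ge\sqrt a-o(1).$$
The window at $X_n$ is at most $y_n$ on $(-\infty,0]$. By unimodality it is at least $y_n/\sqrt\rho$ on $[1,2]$. Since $h_{q_n}(2)$ is bounded, so is $y_n$.

This window has a finite nonconstant subsequential limit, which is a step by Proposition 4.2(c). Its ratio is at most $\rho$, so it is steep. Its upper intensity is at least $a/\rho>a$. This contradiction proves the claim.

By (10), there is a fixed $X$ whose window converges to the highest steep step along every decomposed sequence. By monotonicity the convergence is pointwise off zero. The subsequence principle then gives three facts:
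$$f(X+\delta)\asymp L(\delta),\qquad f(X+\cdot)\text{ is slowly varying},\qquad \limsup_{\delta\downarrow0}\frac{f(X-\delta)}{f(X+\delta)}<1 .$$
We distinguish the possible values of $f(X+)$.

**A positive finite value.** Then $L$ is bounded above and below, and $f$ jumps at $X$. Along a sequence with $L(\delta_n)\to L_0$, the profiles are the jumps with intensities divided by $L_0$, as in Section 5.2. The total weight of a class does not depend on the sequence. So $L_0$ is unique, and (J) holds.

**The value zero.** Then $X=x_-$, $b=0$ and $L\to0$. Slow variation excludes other profiles in the left tail. Thus $a$ is the same along all sequences, and it is the strength of that tail.

If there is no downward step, the right tail has strength zero. If there is one, the reflected argument gives a point $X'$ with $f(X'-\delta)\asymp L(\delta)\to0$. Then $X'=x_+$, and the right tail has a positive strength. In both cases (F) holds.

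**An infinite value.** Then $X=0$ and $L\to\infty$. Any other profile has its position at a distance $d_n$ from zero with $\delta_n\ll d_n\to0$. On the right this is excluded by slow variation. On the left it would give
$$f(-d_n/2)-f(-2d_n)\ge cL(\delta_n)\ge c'L(d_n),$$
because $L(d_n)\asymp f(d_n)\le f(\delta_n)\asymp L(\delta_n)$. But the window at zero on the scale $d_n$ has only steps at zero as subsequential limits. The difference on the left is therefore $o(L(d_n))$, a contradiction.

So there is a single profile, and $(a,b)$ does not depend on the sequence. We obtain $f(\delta)/L(\delta)\to a$ and $f(-\delta)/L(\delta)\to b<a$. This is (P) with $\alpha=1$, and Theorem 5.1 is proved.
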